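\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{result}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{definition*}{Definition}

\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\llip}{\Lcal_{\mathrm{Lip}}}
\newcommand{\lbv}{\Lcal_{\mathrm{BV}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Omni}{\mathrm{OmniRegret}}
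\newcommand{\rad}{\mathsf{rad}}
\newcommand{\Quant}{\mathsf{Q}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\hull}{hull}
\DeclareMathOperator*{\E}{\mathbf{E}}

\title{Near-Optimal Omniprediction from Weighted Quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An omnipredictor is a single forecast whose best responses compete with a hypothesis class $\Hcal$ under every loss in a class $\Lcal$. Okoroafor, Kleinberg, and Kim proved that online omniprediction reduces to online weak agnostic learning at an additive cost of $O(\sqrt{T\log T})$, which gives regret $\tilde O(\sqrt{T\log|\Hcal|})$ for all Lipschitz losses. We give a short proof of this theorem, in its high-probability form, whose only outside tool is Markov's inequality. The forecaster keeps weights on thresholds and predicts the weighted quantile named by the oracle. This makes the total weight a martingale. The same rule gives an elementary proof of their offline theorems in a stronger form: with an ERM oracle, the error for bounded-variation losses is governed by the Rademacher complexity of $\pm\Th\circ\Hcal$ alone.
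\end{abstract}

\section{Introduction}

A forecast of a binary outcome is often used by decision makers whose losses the forecaster does not know. \emph{Omniprediction}, introduced by \citet{gkrsw}, asks that each of them can treat the forecast as true and still do as well as the best hypothesis for their own loss. Write $k_\ell(v)$ for an action that minimizes the expectation of the loss $\ell$ when the outcome is $1$ with probability $v$.

\begin{definition*}
A possibly randomized predictor $p:\Xcal\to[0,1]$ is an \emph{$(\Lcal,\Hcal,\eps)$-omnipredictor} for a distribution $\Dcal$ if
\[
\E[\ell(k_\ell(p(x)),y)]\le \E[\ell(h(x),y)]+\eps\qquad\text{for all }\ell\in\Lcal,\ h\in\Hcal .
\]
\end{definition*}

\citet{okk}, henceforth OKK, showed that this guarantee costs little more than minimizing one loss. Their main theorem is an oracle-efficient online algorithm with near-optimal regret, from which they develop offline algorithms. The proofs establish two auxiliary properties, proper calibration and multiaccuracy, by Blackwell approachability. Later treatments use simultaneous approachability \citep{hty26,rok} or expected variational inequalities \citep{fp}. \emph{How much of this machinery does the theorem need?}

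\paragraph{Our Contributions.}
We derive the omniprediction theorems of OKK (their Theorems 2--5) from one explicit prediction rule.
\begin{itemize}
\item \textbf{Online Omniprediction.} We prove the main theorem for arbitrary $\Lcal$ and $\Hcal$, with the same oracle, adversary, and rate. The proof has two lemmas of a few lines each.
\item \textbf{Offline Omniprediction.} One argument gives both their sample-efficient theorem and their oracle-efficient theorem. It also removes the sample overhead in the latter, which OKK posed as an open problem.
\end{itemize}

\paragraph{Organization.}
The rest of the introduction describes the proofs and their relation to earlier work. Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:online} contains the whole proof of the main theorem, Section~\ref{sec:classes} specializes it to concrete loss classes, and Section~\ref{sec:offline} treats the offline setting.

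\subsection{Overview of Contributions}

\paragraph{Basic Preliminaries.}
The discrete derivative of a loss is $\Delta\ell(a)=\ell(a,1)-\ell(a,0)$, and $\Delta\Lcal\circ\Hcal=\{\Delta\ell\circ h:\ell\in\Lcal,\,h\in\Hcal\}$. We write $\llip\subseteq\lbv$ for the Lipschitz and bounded-variation losses, and $\Th$ for the $\pm1$-valued thresholds on $[0,1]$.

\subsubsection{Online Omniprediction by Predicting a Quantile}

\begin{result}[OKK, Theorems 3 and 4.1]\label{res:online}
For any class $\Lcal$ of bounded losses and any $\Hcal$, there is an efficient forecaster that, given an online weak agnostic learner for $\Delta\Lcal\circ\Hcal$, has omniprediction regret at most the learner's regret plus $O(\sqrt{T\log(T/\delta)})$, with probability $1-\delta$. Consequently, regret $O(\sqrt{T\log(|\Hcal|T/\delta)})$ is achievable for $\llip$ and finite $\Hcal$.
\end{result}

The regret of a prediction $p$ against $(\ell,h)$ is at most $(y-p)(g(p)-\Delta\ell(h(x)))$, for a function $g$ that decreases from $1$ to $-1$. The oracle lets us replace $\Delta\ell(h(x))$ by a number $s\in[-1,1]$ that we know before predicting. The function $g$ is an average of steps $\sgn(\theta-\cdot)$, and we keep a weight on each step. The weighted average of the steps also decreases from $1$ to $-1$, so it equals $s$ at some point, namely the $\frac{1-s}{2}$-quantile of the weights. Predicting there conserves the total weight in expectation, whatever the outcome. Hence no single weight grows large, and this bounds the regret.

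\subsubsection{Offline Omniprediction from a Convex Surrogate}

\begin{result}[Strengthening of OKK, Theorem 5]\label{res:offline}
For any $\Hcal$, an algorithm with $2m$ samples and $O(m^2)$ calls to an ERM oracle for $\Th\circ\Hcal$ returns, with probability $1-\delta$, a randomized $(\lbv,\Hcal,\eps)$-omnipredictor with
\[
\eps=O\Big(\rad_m(\pm\Th\circ\Hcal)+\sqrt{\log(m/\delta)/m}\Big).
\]
\end{result}

The bound of OKK has a further term, the Rademacher complexity of thresholded convex combinations of $\pm\Th\circ\Hcal$. That term leads to $\tilde O(d/\eps^4)$ samples in VC dimension $d$, whereas Theorem~\ref{res:offline} needs $\tilde O(d/\eps^2)$. It arises because the prediction is a discontinuous function of the score $s$. However, the weighted \emph{loss} of the quantile rule is bounded by a convex Lipschitz function of $s$. This surrogate generalizes by contraction, and an ERM oracle can minimize it.

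\subsection{Discussion of Results and Related Works}

\paragraph{Proofs of the Online Theorem.}
OKK represent proper losses by V-shaped losses and run exponential weights over signed thresholds and a multiaccuracy coordinate. They then construct a halfspace oracle by cases and apply martingale concentration. \citet{hty26} and \citet{rok} use two parallel learners in an approachability framework that extends to many classes. The shortest earlier argument we know is that of \citet{fp}; see also the account by \citet{llr}. It combines a no-regret learner over prediction-dependent tests with an approximate solver for an expected variational inequality. To reach Theorem~\ref{res:online} along that route, one must also supply a learner for the tests $\Delta\ell\circ k_\ell$ and a concentration step.

Our proof belongs to the same family: it weights tests and makes a forecast that cancels them. The savings come from keeping only decreasing tests with endpoint values $1$ and $-1$. The halfspace oracle or variational solver then becomes the inverse of a monotone function, with no boundary cases. The cancellation is exact, so one application of Markov's inequality replaces both the experts theorem and the concentration step. No representation theorem for proper losses is used. Neither is proper calibration or multiaccuracy, and our forecaster can violate both (Remark~\ref{rem:nocal}). Accordingly, we do not reprove OKK's statements about those two notions.

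\paragraph{Origins of the Ingredients.}
The bound on regret by a correlation with the residual is due to \citet{lossoi}, and \citet{hty25} work with its one-sided form. The reduction to thresholds is a discrete version of the V-shaped decomposition \citep{lhsw,klst}, used for omniprediction by \citet{gjrr} and OKK. Randomizing between adjacent forecasts goes back to work on calibration \citep{fv}. The best response of \citet{gt} for proper losses is in effect a weighted quantile as well. \citet{oko} and \citet{rok} also measure the residual before randomizing. The linear weight update is that of \citet{cms}, and choosing forecasts so that total weight cannot grow is the principle of defensive forecasting \citep{cv}.

\paragraph{Offline Omnipredictors.}
OKK give two offline proofs. One imports stochastic sequential covers. The other builds a distributional online learner from Follow-the-Regularized-Leader, Frank--Wolfe, and resampling. The argument closest to ours is that of \citet{gt}, who run ERM for each V-shaped loss on one sample and combine the results on another. It covers proper losses. For general losses we refit a surrogate in each round; the surrogate is a matching loss in the sense of \citet{ahw}. \citet{nr} obtain deterministic sample-optimal omnipredictors from a cover of the class. \citet{bh} give an ERM-based online learner for i.i.d.\ contexts and VC classes, and \citet{oko} proves a high-probability version. Inserting that learner into OKK's conversion should also give $\tilde O(d/\eps^2)$ samples, so we claim no priority for that rate. Our proof needs no such learner, covers real-valued classes, and puts no logarithmic factor on the Rademacher term.

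\section{Model and Preliminaries}\label{sec:prelim}

\paragraph{Losses and Hypotheses.}
As in OKK, the domain $\Xcal$ is discrete, hypotheses map $\Xcal$ to $[0,1]$, and losses map $[0,1]\times\{0,1\}$ to $[-1,1]$. Extend each loss to $v\in[0,1]$ by $\ell(a,v)=\ell(a,0)+v\,\Delta\ell(a)$. The definition of omniprediction presupposes a minimizer $k_\ell(v)$ of $\ell(\cdot,v)$; ties may be broken in any way. The class $\llip$ consists of the losses that are $1$-Lipschitz in the action, and $\lbv$ of those for which $\Delta\ell$ has total variation at most $2$.

Call $\ell$ \emph{normalized} if $|\Delta\ell|\le1$. Halving the losses, together with the outputs of an oracle for $\Delta\Lcal\circ\Hcal$, reduces the general case to this one at the cost of a factor of $2$.

\paragraph{Online Omniprediction.}
In round $t\le T$ the forecaster chooses a random function $p_t:\Xcal\to[0,1]$. The adversary chooses $(x_t,y_t)\in\Xcal\times\{0,1\}$, knowing the past but not the randomness of the current round. We bound the realized regret
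\[
\Omni=\sup_{\ell\in\Lcal,\,h\in\Hcal}\ \sum_{t=1}^T\big[\ell(k_\ell(p_t(x_t)),y_t)-\ell(h(x_t),y_t)\big].
\]

\paragraph{Oracles.}
Let $\Ccal\subseteq[-1,1]^\Xcal$. An \emph{online weak agnostic learner} for $\Ccal$ outputs $q_t:\Xcal\to[-1,1]$ in round $t$, and then receives $x_t$ and a label $r_t\in[-1,1]$. It guarantees a bound, possibly with high probability, on
\[
\Reg_\Ccal=\sup_{c\in\Ccal}\ \sum_{t=1}^T r_t\big(c(x_t)-q_t(x_t)\big).
\]
Remark~\ref{rem:sample} covers learners that only provide samples. An \emph{ERM oracle} for $\Ccal$ takes points $x_i$ with real weights $u_i$ and returns a minimizer of $\sum_i u_ic(x_i)$ over $\Ccal$.

\paragraph{Rademacher Complexity and Convex Hulls.}
Let $\rad_m(\Ccal)=\E\sup_{c\in\Ccal}\frac1m\sum_{i=1}^m\sigma_ic(x_i)$, for i.i.d.\ samples $x_i$ and uniform signs $\sigma_i$. Let $\hull(\Ccal)$ be the set of functions that, on each finite subset of $\Xcal$, agree with some convex combination of members of $\Ccal$. A linear function of finitely many values has the same supremum over $\hull(\Ccal)$ as over $\Ccal$. So passing to the hull changes neither $\Reg_\Ccal$, nor $\rad_m(\Ccal)$, nor the value of an ERM problem.

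\paragraph{Standard Tools.}
The following facts serve the corollaries and the offline results. The proof of Theorem~\ref{thm:online} uses none of them.
\begin{enumerate}
\item[(F1)] \emph{Exponential weights} \citep{cbl}. For $n$ experts with gains in $[-1,1]$, the exponentially weighted average has regret at most $\sqrt{2T\ln n}$.
\item[(F2)] \emph{Azuma--Hoeffding} \citep{cbl}. A sum of $T$ martingale differences bounded by $2$ in absolute value exceeds $3\sqrt{T\ln(1/\delta)}$ with probability at most $\delta$.
\item[(F3)] \emph{Online gradient ascent} \citep{zink}. On a closed convex set of diameter $D$, consider $T$ concave payoffs with supergradients of norm at most $\Lambda$, each of which may depend on the current iterate. Projected ascent with step $D/(\Lambda\sqrt T)$ has regret at most $D\Lambda\sqrt T$.
\item[(F4)] \emph{Uniform convergence and contraction} \citep[Chapter 26]{ssbd}. If the functions in $\Fcal$ are bounded by $2$, then with probability $1-\delta$ all their empirical means on $m$ samples are within $2\rad_m(\Fcal)+O(\sqrt{\ln(2/\delta)/m})$ of their expectations. Composing with a $1$-Lipschitz map, which may depend on the sample point, does not increase $\rad_m$.
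\item[(F5)] \emph{Dimension bounds} (Dudley's integral with the entropy bound of \citealp{mv}). If $\Ccal$ has fat-shattering dimension at most $d\ge1$ at scale $\alpha$, then $\rad_m(\Ccal)=O(\alpha+\sqrt{d/m})$. For a binary class of VC dimension $d$, one may take $\alpha=0$.
\end{enumerate}

\section{Online Omniprediction}\label{sec:online}

Fix $T\ge2$ and $\delta\in(0,1)$, and put $\kappa=\sqrt{\ln(T/\delta)/T}$.

\begin{theorem}\label{thm:online}
For any class $\Lcal$ of normalized losses, any $\Hcal$, and any adversary, Algorithm~\ref{alg:online} satisfies, with probability at least $1-\delta$,
\[
\Omni\le\Reg_{\Delta\Lcal\circ\Hcal}+4\sqrt{T\ln(T/\delta)}+2 .
\]
Each round takes one oracle call and $O(T)$ arithmetic operations.
\end{theorem}

\paragraph{Overview of Algorithm~\ref{alg:online}.}
Predictions lie in the grid $P=\{0,\frac1T,\dots,1\}$. Let $\Theta$ be the set of midpoints of its $T$ cells. For a distribution $w$ on $\Theta$, put
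\[
G_w(p)=\sum_{\theta\in\Theta}w(\theta)\sgn(\theta-p)\qquad(p\in P),
\]
and interpolate linearly between grid points. If $w$ is positive, then $G_w$ decreases strictly from $G_w(0)=1$ to $G_w(1)=-1$. Given $s\in[-1,1]$, the \emph{quantile rule} computes $z=G_w^{-1}(s)$ and rounds it at random to
\[
p=\Quant_w(s;U)=\lfloor Tz+U\rfloor/T,\qquad U\text{ uniform on }[0,1).
\]
The rounding is unbiased and $G_w$ is affine on each cell, so
\begin{equation}\label{eq:quantile}
\E_U[G_w(p)]=s\qquad\text{and}\qquad|p-z|\le1/T .
\end{equation}

\begin{algorithm}[h]
\caption{Online Omniprediction by Weighted Quantiles}\label{alg:online}
\begin{algorithmic}[1]
\State Let $w_1$ be uniform on $\Theta$, and let $\eta=\frac12\min\{\kappa,\frac12\}$.
\For{$t=1,\dots,T$}
\State Receive $q_t$ from the oracle, draw $U_t$, and predict with $p_t(x)=\Quant_{w_t}(q_t(x);U_t)$.
\State Observe $(x_t,y_t)$. Let $z_t=G_{w_t}^{-1}(q_t(x_t))$, and send the oracle $x_t$ with label $r_t=z_t-y_t$.
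\State Let $e_t(\theta)=(y_t-z_t)\big(\sgn(\theta-p_t(x_t))-q_t(x_t)\big)$ and $w_{t+1}(\theta)\propto w_t(\theta)(1+\eta e_t(\theta))$.
\EndFor
\end{algorithmic}
\end{algorithm}

The first lemma assigns to each loss a distribution over thresholds.

\begin{lemma}[Losses to Thresholds]\label{lem:loss}
Let $\ell$ be normalized and let $R(v)=\min_a\ell(a,v)$. There is a distribution $\mu$ on $\Theta$ such that, for all $p\in P$ and $a,v,y\in[0,1]$,
\begin{equation}\label{eq:lines}
\ell(k_\ell(p),y)\le R(p)+(y-p)G_\mu(p)
\qquad\text{and}\qquad
\ell(a,y)\ge R(v)+(y-v)\Delta\ell(a).
\end{equation}
\end{lemma}

\begin{proof}
The identity $\ell(a,y)=\ell(a,v)+(y-v)\Delta\ell(a)$ gives the second inequality. Set $g(0)=1$, $g(1)=-1$, and $g(p)=\Delta\ell(k_\ell(p))$ at the other grid points. The same identity gives the first inequality with $g$ in place of $G_\mu$, using $|\Delta\ell|\le1$ at the two endpoints. In particular,
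\begin{equation}\label{eq:super}
R(p')\le R(p)+(p'-p)g(p)\qquad(p,p'\in P).
\end{equation}
Adding this to the same inequality with $p$ and $p'$ exchanged shows that $g$ is non-increasing. Let $\mu(\theta)$ be half the drop of $g$ across the cell of $\theta$. Then $\mu$ is a distribution. The functions $G_\mu$ and $g$ both start at $1$ and have the same drops, so they agree on $P$.
\end{proof}

The second lemma is the usual potential argument, applied in expectation. This section needs only $\gamma=0$.

\begin{lemma}[Total Weight]\label{lem:weight}
Let $e_1,\dots,e_T:\Theta\to[-B,B]$ be random, and let $\eta=\min\{\kappa,\frac12\}/B$. Let $w_t$ be the distribution proportional to $W_t(\theta)=\prod_{j<t}(1+\eta e_j(\theta))$. Suppose that $\E[\langle w_t,e_t\rangle\mid e_1,\dots,e_{t-1}]\le\gamma$ for all $t$, where $\gamma\ge0$ is a constant. Then with probability at least $1-\delta$,
\[
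\max_{\theta\in\Theta}\ \frac1T\sum_{t=1}^Te_t(\theta)\le\gamma+2B\kappa .
\]
\end{lemma}

\begin{proof}
The claim is trivial if $\kappa>\frac12$, so let $\eta=\kappa/B$. The total weight $\sum_\theta W_t(\theta)$ starts at $T$ and is multiplied by $1+\eta\langle w_t,e_t\rangle$ in round $t$. Its final expectation is thus at most $T\exp(\eta\gamma T)$. By Markov's inequality, with probability $1-\delta$ its final value is at most $(T/\delta)\exp(\eta\gamma T)$. Since $u-u^2\le\ln(1+u)$ for $|u|\le\frac12$, every $\theta$ then satisfies
\[
\eta\sum_te_t(\theta)-\kappa^2T\le\ln W_{T+1}(\theta)\le\kappa^2T+\eta\gamma T .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
Write $p_t$ and $q_t$ for their values at $x_t$. We have $|e_t|\le2$ and
\[
\langle w_t,e_t\rangle=(y_t-z_t)\big(G_{w_t}(p_t)-q_t\big).
\]
Here only $p_t$ depends on $U_t$, so the conditional mean is zero by \eqref{eq:quantile}. By Lemma~\ref{lem:weight}, with probability $1-\delta$ we have $\sum_te_t(\theta)\le4\kappa T$ for every $\theta$.

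Now take any $\ell$ and $h$. Let $c=\Delta\ell\circ h$, and let $\mu$ come from Lemma~\ref{lem:loss}. Subtract the two inequalities in \eqref{eq:lines} at $p=v=p_t$, and use $|p_t-z_t|\le1/T$:
\begin{align*}
\ell(k_\ell(p_t),y_t)-\ell(h(x_t),y_t)
&\le(y_t-z_t)\big(G_\mu(p_t)-c(x_t)\big)+2/T\\
&=\langle\mu,e_t\rangle+r_t\big(c(x_t)-q_t\big)+2/T .
\end{align*}
The sum over $t$ is at most $4\kappa T+\Reg_{\Delta\Lcal\circ\Hcal}+2$.
\end{proof}

Since $\sum_te_t(\theta)\le2T$ always, the choice $\delta=1/T$ also gives $\E[\Omni]\le\E[\Reg_{\Delta\Lcal\circ\Hcal}]+O(\sqrt{T\log T})$.

\begin{remark}[Sampling Oracles]\label{rem:sample}
OKK also allow a learner that computes a distribution over functions, guarantees low regret for its mean $\bar q_t$, and outputs only samples. As they do, we average samples: let $q_t$ be the average of $T$ independent draws. The context $x_t$ does not depend on these draws. So (F2) and a union bound give $|q_t(x_t)-\bar q_t(x_t)|\le3\sqrt{\ln(2T/\delta)/T}$ for all $t$, with probability $1-\delta$. Whatever the labels are, the regret of the $q_t$ then exceeds that of the $\bar q_t$ by at most $3\sqrt{T\ln(2T/\delta)}$.
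\end{remark}

\begin{remark}[Neither Calibration nor Multiaccuracy]\label{rem:nocal}
Suppose that $\Delta\Lcal\circ\Hcal$ contains only the constant $1$, and that the oracle always returns it. Then Algorithm~\ref{alg:online} always predicts $0$. If every outcome is $1$, its proper calibration and multiaccuracy errors are both at least $T$, while Theorem~\ref{thm:online} still applies.
\end{remark}

\section{Omniprediction for Concrete Loss Classes}\label{sec:classes}

Let $\Th_\tau(a)$ equal $1$ for $a\le\tau$ and $-1$ otherwise. Write $\Th^\Gamma=\{\Th_\tau:\tau\in\Gamma\}$ and $\Th=\Th^{[0,1]}$. On a finite set $\Gamma=\{\tau_1<\dots<\tau_n=1\}$, every function $f$ agrees with the telescoping sum
\begin{equation}\label{eq:tele}
\frac{f(\tau_1)+f(\tau_n)}2\,\Th_1+\sum_{i<n}\frac{f(\tau_i)-f(\tau_{i+1})}2\,\Th_{\tau_i}.
\end{equation}
If $f=\Delta\ell$ with $\ell\in\lbv$, the absolute values of the coefficients sum to at most $3$. Therefore
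\begin{equation}\label{eq:bv}
\tfrac13\Delta\lbv\circ\Hcal\subseteq\hull(\pm\Th\circ\Hcal).
\end{equation}

\begin{corollary}\label{cor:classes}
In each of the following cases, Algorithm~\ref{alg:online} with an oracle for $\Ccal$ has $\Omni\le3\Reg_\Ccal+O(\sqrt{T\log(T/\delta)})$ with probability $1-\delta$.
\begin{enumerate}
\item $\Lcal$ is arbitrary and $\Ccal=\frac13\Delta\Lcal\circ\Hcal$.
\item $\Lcal=\llip$ and $\Ccal=\pm\Th^P\circ\Hcal$.
\item $\Lcal=\lbv$, the hypotheses take values in a finite set $\Gamma\ni1$, and $\Ccal=\pm\Th^\Gamma\circ\Hcal$.
\end{enumerate}
For finite $\Hcal$, and finite $\Lcal$ in the first case, this gives regret $O(\sqrt{T\log(n|\Hcal|T/\delta)})$, where $n=|\Lcal|$, $1$, and $|\Gamma|$ respectively.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:online} to the losses $\ell/3$. In cases 1 and 3, each $\frac13\Delta\ell\circ h$ lies in $\hull(\Ccal)$. In case 2, the sum \eqref{eq:tele} with $\Gamma=P$ is uniformly within $2/T$ of $\Delta\ell$. So $\Reg_{\frac13\Delta\Lcal\circ\Hcal}\le\Reg_\Ccal+1$ in all three cases. For finite $\Ccal$, use (F1) as the oracle.
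\end{proof}

This completes the proof of Theorem~\ref{res:online}, and case 1 gives Theorem 2 of OKK. The signs do not require a stronger oracle. Run two copies of a learner for the unsigned class, on labels $r_t$ and $-r_t$, and negate the output of the second. Combining the two by (F1) adds $O(\sqrt T)$ regret. The restriction on the hypotheses in case 3, which also appears in OKK's formal statement, cannot be dropped \citep{llr}.

\section{Oracle-Efficient Offline Omniprediction}\label{sec:offline}

\begin{theorem}\label{thm:offline}
Let $\Lcal$ consist of normalized losses, and let $\Delta\Lcal\circ\Hcal\subseteq\hull(\Ccal)$ for some $\Ccal\subseteq[-1,1]^\Xcal$. Algorithm~\ref{alg:offline} uses $m+T$ samples, $T^2$ calls to an ERM oracle for $\Ccal$, and $\mathrm{poly}(m,T)$ other operations. It returns the uniform mixture of $T$ predictors, each a monotone function of an average of $T$ members of $\Ccal$. With probability at least $1-3\delta$, this mixture is an $(\Lcal,\Hcal,\eps)$-omnipredictor for
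\[
\eps=8\,\rad_m(\Ccal)+O\Big(\sqrt{\ln(2/\delta)/m}+\sqrt{\ln(T/\delta)/T}\Big).
\]
\end{theorem}

By \eqref{eq:bv}, taking $\Ccal=\pm\Th\circ\Hcal$ and $T=m$ gives Theorem~\ref{res:offline}; one ERM call for this class is two calls for $\Th\circ\Hcal$. For a target error $\eps$ it suffices to take $T=O(\eps^{-2}\log\frac{2}{\eps\delta})$. The number of oracle calls and the size of the predictor are then $\mathrm{poly}(1/\eps)$ for fixed $\delta$.

Taking $\Ccal=\Delta\Lcal\circ\Hcal$ and applying (F5) gives Theorem 4 of OKK: $O((d+\log\frac{2}{\eps\delta})/\eps^2)$ samples suffice, where $d$ is the VC dimension of $\Delta\Lcal\circ\Hcal$ or its fat-shattering dimension at a scale proportional to $\eps$.\footnote{This statement assumes no oracle. If an empirical minimum is not attained, take a function whose average objective is within $1/T$ of the infimum. This adds $1/T$ to Lemma~\ref{lem:fit}(b) and to the final error.}

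\paragraph{Overview of Algorithm~\ref{alg:offline}.}
Let $V_\theta(p,y)=(y-\theta)\sgn(\theta-p)$ be the V-shaped loss at $\theta$. For a distribution $w$ on $\Theta$, define
\[
V_w=\sum_\theta w(\theta)V_\theta,\qquad
R_w(v)=-\sum_\theta w(\theta)|v-\theta|,\qquad
F_w(s,y)=\max_{v\in[0,1]}\big\{R_w(v)+(y-v)s\big\}.
\]
The function $F_w$ is our convex surrogate. Write $F_w(c)$ and $\hat F_w(c)$ for the means of $F_w(c(x),y)$ over $\Dcal$ and over a stored sample $S$. Each round minimizes $\hat F_{w_t}$ and applies the quantile rule to the minimizer. The minimization also yields a benchmark $b_t(\theta)$ for each threshold. A threshold gains weight when its loss on a fresh example exceeds its benchmark.

\begin{algorithm}[h]
\caption{Offline Omniprediction by Weighted Quantiles}\label{alg:offline}
\begin{algorithmic}[1]
\State Draw $S\sim\Dcal^m$. Let $w_1$ be uniform on $\Theta$, and let $\eta=\frac13\min\{\kappa,\frac12\}$.
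\For{$t=1,\dots,T$}
\State Compute $(q_t,b_t)$ from $w_t$ and $S$ by Lemma~\ref{lem:fit}.
\State Draw $U_t$ and set $p_t(x)=\Quant_{w_t}(q_t(x);U_t)$. Draw a fresh example $(x_t,y_t)\sim\Dcal$.
\State Let $e_t(\theta)=V_\theta(p_t(x_t),y_t)-b_t(\theta)$ and $w_{t+1}(\theta)\propto w_t(\theta)(1+\eta e_t(\theta))$.
\EndFor
\State \textbf{return} the uniform mixture $\hat p$ of $p_1,\dots,p_T$.
\end{algorithmic}
\end{algorithm}

We state three lemmas, deduce the theorem, and then prove the lemmas.

\begin{lemma}[Surrogate]\label{lem:surrogate}
Let $y\in\{0,1\}$.
\begin{enumerate}
\item[(a)] For positive $w$ and $s\in[-1,1]$, we have $\E_U[V_w(\Quant_w(s;U),y)]\le F_w(s,y)+2/T$.
\item[(b)] For $\ell$ and $\mu$ as in Lemma~\ref{lem:loss}, $p\in P$, and $a\in[0,1]$, we have
\[
\ell(k_\ell(p),y)-\ell(a,y)\le V_\mu(p,y)-F_\mu(\Delta\ell(a),y)+2/T .
\]
\end{enumerate}
\end{lemma}

\begin{lemma}[Uniform Convergence]\label{lem:uc}
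With probability $1-\delta$, we have $|F_w(c)-\hat F_w(c)|\le\rho$ for all $w$ and all $c\in\hull(\Ccal)$, where $\rho=4\rad_m(\Ccal)+O(\sqrt{\ln(2/\delta)/m})$.
\end{lemma}

\begin{lemma}[Minimizing the Surrogate]\label{lem:fit}
Given $w$ and $S$, one can compute with $T$ ERM calls an average $q$ of $T$ members of $\Ccal$ and a vector $b\in[-2,2]^\Theta$ such that
\begin{enumerate}
\item[(a)] $\hat F_w(q)\le\langle w,b\rangle+2/\sqrt T$, and
\item[(b)] $\langle\mu,b\rangle\le\hat F_\mu(c)$ for every distribution $\mu$ on $\Theta$ and every $c\in\hull(\Ccal)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:offline}]
Fix a sample $S$ for which the conclusion of Lemma~\ref{lem:uc} holds. By Lemmas~\ref{lem:surrogate}(a) and~\ref{lem:fit}(a),
\[
\E[\langle w_t,e_t\rangle\mid\text{past}]\le F_{w_t}(q_t)+2/T-\langle w_t,b_t\rangle\le\rho+2/T+2/\sqrt T=:\gamma .
\]
Apply Lemma~\ref{lem:weight} with $B=3$. Since $(x_t,y_t)$ is independent of $p_t$ and the past, (F2) and a union bound over $\Theta$ let us replace the average of the $V_\theta(p_t(x_t),y_t)$ by its population value, at a cost of $3\kappa$. So with probability $1-2\delta$,
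\[
\E[V_\theta(\hat p(x),y)]\le\frac1T\sum_tb_t(\theta)+\gamma+9\kappa\qquad\text{for all }\theta\in\Theta .
\]
Take any $\ell$ and $h$, let $c=\Delta\ell\circ h$, and average this inequality over the distribution $\mu$ of $\ell$. By Lemma~\ref{lem:fit}(b), $\langle\mu,b_t\rangle\le\hat F_\mu(c)\le F_\mu(c)+\rho$ for every $t$. Lemma~\ref{lem:surrogate}(b) now gives
\[
\E[\ell(k_\ell(\hat p(x)),y)-\ell(h(x),y)]\le\E[V_\mu(\hat p(x),y)]-F_\mu(c)+2/T\le2\rho+O(\kappa).\qedhere
\]
\end{proof}

\subsection{Properties of the Surrogate}

\begin{proof}[Proof of Lemma~\ref{lem:surrogate}]
Writing $y-\theta=(p-\theta)+(y-p)$ shows that, for $p\in P$,
\begin{equation}\label{eq:V}
V_w(p,y)=R_w(p)+(y-p)G_w(p).
\end{equation}

(a) By \eqref{eq:V}, $V_w(p,y)\le F_w(s,y)+(y-p)(G_w(p)-s)$. Replacing $y-p$ by $y-G_w^{-1}(s)$ costs at most $2/T$, and the last term then has mean zero by \eqref{eq:quantile}.

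(b) Let $p<p'$ be adjacent grid points with midpoint $\theta$. By \eqref{eq:super}, $R(p')-R(p)$ lies in the interval $[G_\mu(p')/T,\,G_\mu(p)/T]$. This interval has center $R_\mu(p')-R_\mu(p)$ and radius $\mu(\theta)/T$. Summing over cells, $R-R_\mu$ varies by at most $1/T$ on $P$. It is also $2$-Lipschitz, and every point of $[0,1]$ is within $\frac1{2T}$ of $P$. Hence
\[
R(p)-R(v)\le R_\mu(p)-R_\mu(v)+2/T\qquad(p\in P,\ v\in[0,1]).
\]
Subtract the two inequalities in \eqref{eq:lines}, taking $v$ to be the maximizer that defines $F_\mu(\Delta\ell(a),y)$. The last display and \eqref{eq:V} give the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:uc}]
The function $F_w(s,y)-ys=\max_v\{R_w(v)-vs\}$ is convex and piecewise linear in $s$, with slopes in $[-1,0]$. So for $s\in[-1,1]$,
\[
F_w(s,y)=\beta+ys+\sum_j\nu_j(\tau_j-s)_+,
\]
where $\beta$, $\nu_j\ge0$, and $\tau_j\in[-1,1]$ depend only on $w$, and $\sum_j\nu_j\le1$. Thus $|F_w(c)-\hat F_w(c)|$ is at most the sum of the largest deviations of the two classes
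\[
\{y\,c(x):c\in\hull(\Ccal)\}\qquad\text{and}\qquad\{(\tau-c(x))_+:c\in\hull(\Ccal),\ |\tau|\le1\}.
\]
By contraction, their Rademacher complexities are at most $\rad_m(\Ccal)$ and $\rad_m(\Ccal)+1/\sqrt m$. Apply (F4) to each with failure probability $\delta/2$.
\end{proof}

\subsection{Minimizing the Surrogate with an ERM Oracle}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
Let $S=(x_i',y_i')_{i\le m}$. For $v\in[0,1]^m$, put
\[
\Psi_\theta(v,c)=\frac1m\sum_{i=1}^m\big[(y_i'-v_i)c(x_i')-|v_i-\theta|\big]
\qquad\text{and}\qquad
\Psi_w=\sum_\theta w(\theta)\Psi_\theta ,
\]
so that $\hat F_w(c)=\max_v\Psi_w(v,c)$. Run $T$ steps of online gradient ascent on $v$. At the iterate $v^j$, call the ERM oracle to find $c_j\in\Ccal$ minimizing $\sum_i(y_i'-v^j_i)c(x_i')$, and use the concave payoff $\Psi_w(\cdot,c_j)$. Output
\[
q=\frac1T\sum_jc_j\qquad\text{and}\qquad b(\theta)=\frac1T\sum_j\Psi_\theta(v^j,c_j).
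\]
The cube has diameter $\sqrt m$ and the supergradients have norm at most $2/\sqrt m$. Since $\Psi_w$ is affine in $c$, (F3) gives
\[
\hat F_w(q)=\max_v\frac1T\sum_j\Psi_w(v,c_j)\le\langle w,b\rangle+2/\sqrt T,
\]
which is (a). The part of $\Psi_\theta$ that involves $c$ does not depend on $\theta$. Hence $\Psi_\mu(v^j,c_j)\le\Psi_\mu(v^j,c)\le\hat F_\mu(c)$ for every $\mu$ and every $c\in\hull(\Ccal)$. Averaging over $j$ gives (b).
\end{proof}

\end{document}
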